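# LMC without Smoothness: Provable Convergence of Subgraph-wise Sampling for ReLU GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph-wise sampling allows graph neural networks (GNNs) to be trained on very large graphs, and Local Message Compensation (LMC) is known to reach an $\varepsilon$-stationary point in $O(\varepsilon^{-6})$ iterations. However, this guarantee needs Lipschitz gradients and so excludes ReLU networks, where a stale embedding can switch a gate and change the gradient by a constant. To overcome this obstacle, we prove that stale backward messages satisfy the chain rule on average over time. It follows that LMC converges on ReLU GNNs to stationary points of backpropagation, where gates within $\delta$ of a kink are left undecided. With momentum it needs $O(\delta^{-1}\varepsilon^{-4})$ iterations, and with extrapolated histories $O(\delta^{-1}\varepsilon^{-3})$. For smooth GNNs, we show that the exact rate of LMC is $\Theta(\varepsilon^{-4})$. In every bound, the number of clusters is discounted by the weight of the edges that the partition cuts.

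## 1 Introduction

GNNs compute node embeddings by repeatedly aggregating messages from neighbors. The exact gradient on a mini-batch therefore involves a neighborhood that grows exponentially with depth. Subgraph-wise sampling avoids this *neighbor explosion* by processing one cluster of nodes at a time.

LMC (Shi et al., 2023) replaces the missing forward and backward messages by historical values, mixed with incomplete fresh values through coefficients of size $\beta$. Its main theorem gives $\mathbb E\|\nabla\mathcal L\|\le\varepsilon$ after $O(\varepsilon^{-6})$ iterations, when the learning rate and $\beta$ are of order $\varepsilon^4$.

That proof shows that the gradient bias vanishes with the learning rate, which requires the backward pass to depend continuously on the embeddings. For ReLU networks it does not. Moreover, different clusters see different versions of the same gate, so the mean LMC direction need not be a subgradient at any point. The theory of nonsmooth SGD does not apply either.

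In this paper, we remove the smoothness requirement on the activations and improve the rate. Let $B$ be the number of clusters. Let $\chi$ be the expected number of cut edges on a random path of messages (Section 3.2). Our results are as follows.

| GNN | Method | Iterations |
|---|---|---|
| smooth | LMC (Shi et al., 2023) | $O(\varepsilon^{-6})$ |
| smooth | LMC (Theorems 1, 2) | $O(\varepsilon^{-4}+\chi B\varepsilon^{-2})$ and $\Omega(\varepsilon^{-4})$ |
| ReLU | LMC (Theorem 3a) | $(1+\chi B)\,\delta^{-1}2^{O(\varepsilon^{-8})}$ |
| ReLU | with momentum (Theorem 3b) | $O(\delta^{-1}\varepsilon^{-3}+\chi B\,\delta^{-1}\varepsilon^{-4})$ |
| ReLU | with momentum and extrapolation (Theorem 3c) | $O((1+\sqrt\chi B)\,\delta^{-1}\varepsilon^{-3})$ |

Our criterion equals the gradient norm on smooth GNNs. At $\delta=\varepsilon$, the last two rows give $\varepsilon^{-5}$ and $\varepsilon^{-4}$, so they improve the exponent on a larger class of networks.

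The key idea is to bound the work done by the wrong messages instead of their size. First, a pre-activation with small acceleration cannot travel far while it stays near a kink, so wrong gates do little work. Second, the staleness of backward messages cancels under summation by parts. Finally, we turn time averages of the inconsistent messages into one consistent backward pass.

## 2 Related Work

**Training with Historical Values.** VR-GCN (Chen et al., 2018) and GAS (Fey et al., 2021) use historical embeddings. IGLU (Narayanan et al., 2022), PipeGCN (Wan et al., 2022), and the journal version of LMC (Wang et al., 2023) analyze staleness under smoothness. Bai et al. (2023) and Yu et al. (2026) predict embeddings from their past, and our extrapolation is a version of that idea. We know of no earlier rate for historical values with ReLU gates.

**Faster Rates for Other Algorithms.** TOP (Shi et al., 2025) needs $O(\varepsilon^{-4})$ iterations if out-of-batch embeddings are a fixed function of in-batch ones. The appendix of Shi et al. (2023) states $O(\varepsilon^{-3})$ for a SPIDER variant of TOP. Variance reduction gives $\varepsilon^{-2}$ rates with snapshot steps or size-dependent factors (Cong et al., 2021; Jiang et al., 2026). All of these assume smoothness. Also, a layer-by-layer sweep computes an exact gradient at the cost of $O(B)$ iterations, which gives the baseline $O(B\varepsilon^{-2})$. Theorem 1 improves on this baseline when $\chi\ll1$ and $B\gg\varepsilon^{-2}$. Its additive staleness term parallels delayed SGD (Stich & Karimireddy, 2020), and Theorem 2a is in the spirit of Drori & Shamir (2020).

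**Nonsmooth Optimization.** With unbiased gradients, Cutkosky et al. (2023) reach Goldstein stationarity in $O(\delta^{-1}\varepsilon^{-3})$ steps, or $O(B\delta^{-1}\varepsilon^{-3})$ iterations with sweeps. We borrow their certification of stationarity by averages over short windows. Zhang & Cutkosky (2024) and Liu (2026) analyze momentum with randomly scaled steps. Chzhen & Schechtman (2026) give rates for exact subgradient descent on semialgebraic functions. Kong & Lewis (2022) relate complexity to distributional second derivatives, as Lemma 4 does. Our criterion is a quantitative form of the conservative fields of Bolte & Pauwels (2021).

## 3 Preliminaries

### 3.1 Notations

The graph has $n$ nodes, partitioned into $B$ clusters. Node $i$ has cluster $b(i)$ and closed neighborhood $\overline{\mathcal N}(i)$. The vector $\theta$ collects all parameters. We write $\|\cdot\|$ for Euclidean and operator norms and $\odot$ for the coordinatewise product.

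### 3.2 Graph Neural Networks

Starting from features $h_i^0$, an $L$-layer GNN of width at most $d$ computes
$$z_i^l=f_i^l\big(\theta,(h_j^{l-1})_{j\in\overline{\mathcal N}(i)}\big),\qquad h_i^l=\sigma(z_i^l).\tag{1}$$
Each $f_i^l$ is continuously differentiable. On each coordinate, $\sigma$ is the identity or ReLU, with $\mathrm{ReLU}'(0)=0$. In layer $L$ it is the identity. The GNN is *smooth* if it has no ReLU.

We regard the loss of node $i$ as a scalar layer $z_i^{L+1}=f_i^{L+1}(\theta,h_i^L)$. Then $\mathcal L=\sum_i\pi_i^{L+1}z_i^{L+1}$, where $\pi^{L+1}$ is uniform on the labeled nodes.

For $l\ge2$, fix weights $a_{ij}^l\ge0$ that sum to one over $j\in\overline{\mathcal N}(i)$, with $a_{ii}^{L+1}=1$, and write
$$\partial f_i^l/\partial\theta=J_i^l,\qquad \partial f_i^l/\partial h_j=a_{ij}^lK_{ij}^l .$$
The features are fixed, so layer 1 depends on $\theta$ alone and sums over $j$ are empty there. We write $z_i^l(\theta)$, $J_i^l(\theta)$, and $K_{ij}^l(\theta)$ for values in the exact forward pass. Define
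$$\pi_j^{l-1}=\sum_i\pi_i^la_{ij}^l,\qquad \chi=\sum_{l=2}^L\ \sum_{b(i)\ne b(j)}\pi_i^la_{ij}^l\le L,\qquad \tau=\chi B .$$
We drop layer superscripts when the context determines them.

## 4 Message Passing in Nonsmooth Backward Passes

### 4.1 Backward Passes

Backpropagation sets $V_i^{L+1}=\pi_i^{L+1}$, computes
$$V_j^l=\sigma'(z_j^l)\odot U_j^l(V),\qquad U_j^l(V)=\sum_ia_{ij}K_{ij}^\top V_i^{l+1},\tag{2}$$
and returns $\sum_{l,i}(J_i^l)^\top V_i^l$.

### 4.2 Stationary Points

Fix $\theta$ and $\delta\ge0$. A ReLU coordinate of $z_j^l(\theta)$ is *undecided* if its absolute value is at most $\delta$. All other coordinates are *decided*. Let $S_j^l$ be the set of vectors that equal $\sigma'(z_j^l)$ on decided coordinates and lie in $[0,1]$ on undecided ones.

We bound the possible messages by interval arithmetic. Put $Q_i^{L+1}=\{\pi_i^{L+1}\}$. Let $Q_j^l$ be the smallest box containing $s\odot U_j^l(V)$ for all $s\in S_j^l$ and all choices $V_i^{l+1}\in Q_i^{l+1}$. An array $V$ is *admissible* if every $V_j^l$ lies in $Q_j^l$ and (2) holds on every decided coordinate. Define
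$$\mathcal D_\delta(\theta)=\Big\{\sum_{l,i}J_i^l(\theta)^\top V_i^l:\ V\text{ admissible}\Big\}.$$
We call $\theta$ *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\mathcal D_\delta(\theta))\le\varepsilon$.

This does not imply Goldstein stationarity in general. Some relaxation is necessary if every initialization is allowed. Indeed, $\mathrm{ReLU}(\theta)-\mathrm{ReLU}(-\theta)=\theta$, yet backpropagation returns zero at $\theta=0$ and training never moves.

## 5 Local Message Compensation

LMC stores historical values $\bar z,\bar V$. Initially $\bar V=0$ and $\bar z$ is arbitrary. Fix coefficients $\beta_i\in[0,\beta]$ with $\beta\le1$. Iteration $k=0,\dots,N-1$ samples a cluster $b_k$, the batch, and proceeds as follows.

1. For $l=1,\dots,L$, compute $\hat z_i^l=f_i^l(\theta_k,\sigma(\hat z^{l-1}))$ in the batch. For its outside neighbors, set $\hat z_i^l=(1-\beta_i)\bar z_i^l+\beta_i\tilde z_i^l$. The incomplete value $\tilde z_i^l$ uses only messages from the batch and its neighbors. Elsewhere $\hat z=\bar z$.
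2. For $l=L,\dots,1$, compute $\hat V_j^l$ in the batch by (2), with gates and Jacobians evaluated at $(\theta_k,\hat z)$. For outside neighbors, do the same if $l=L$. If $l<L$, set $\hat V_j^l=(1-\beta_j)\bar V_j^l+\beta_j\tilde V_j^l$, where $\tilde V_j^l$ restricts the sum in (2) to the batch and its neighbors.
3. Store the in-batch values of $\hat z$ and $\hat V$, and update
$$\tilde g_k=B\sum_{l}\sum_{b(i)=b_k}(\hat J_i^l)^\top\hat V_i^l,\quad m_{k+1}=(1-\alpha)m_k+\alpha\tilde g_k,\quad\theta_{k+1}=\theta_k-\eta m_{k+1},$$
where $m_0=0$.

The case $\alpha=1$ is LMC, with each ReLU placed in the message function of the next layer. The case $\alpha<1$ adds ordinary momentum.

For layers that sum messages, such as GCN and GCNII, $K_{ij}$ depends only on $(\theta,h_j)$, and step 2 is the published one-hop rule. For other layers, step 2 also reads stored embeddings adjacent to the outside neighbors. The published rule uses an incomplete aggregate there, although its proof applies the exact backward map.

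**Extrapolated histories.** This variant takes $\beta=0$ and exact initial embeddings. It also stores velocities $\bar u_i^l$, initially zero. In the batch it computes and stores
$$\hat u_i^l=\hat J_i^l(\theta_k-\theta_{k-1})+\sum_ja_{ij}\hat K_{ij}\big(\sigma'(\hat z_j^{l-1})\odot\hat u_j^{l-1}\big),\tag{3}$$
where $\theta_{-1}=\theta_0$ and $\hat u=\bar u$ outside the batch. At the end of each iteration, every $\bar z_i^l$ is increased by $\bar u_i^l$. Time stamps make this update lazy, so time and memory grow only by a constant factor.

## 6 Theoretical Analysis

We state the results here and prove them in Appendix A. Our assumption is a node-wise form of the one in Shi et al. (2023), with no continuity required of $\sigma'$ or $\nabla\mathcal L$.

**Assumption 1.**

1. The $b_k$ are independent and uniform.
2. We have $\|J_i^l\|,\|K_{ij}^l\|\le\gamma$. Between arguments $(\theta,h)$ and $(\theta',h')$, $J_i^l$ changes by at most $\gamma\Delta_i$ and $K_{ij}^l$ by at most $\gamma(\Delta_i+\|h_j-h_j'\|)$, where $\Delta_i=\|\theta-\theta'\|+\sum_ja_{ij}\|h_j-h_j'\|$.
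3. The gap $\mathcal L(\theta_0)-\inf\mathcal L$, the norms $\|\tilde g_k\|$, and the norms of the exact, historical, and incomplete node embeddings along the run are at most $G$.

A GCN satisfies part 2 once the arguments of its layers are smoothly clipped outside a large ball. Below, $c$, $C$, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $\gamma,G,L,d$, and not on $n$ or $B$. They may be exponential in $L$. The index $R$ is uniform on $\{0,\dots,N-1\}$.

**Proposition 1.** *Under Assumption 1, the following hold.*

*(a) $\mathcal D_\delta(\theta)$ is convex, grows with $\delta$, and contains the output of backpropagation. Its diameter is at most $C\sum_{l,j}\pi_j^l\mathbf 1[z_j^l\text{ has an undecided coordinate}]$. It equals $\{\nabla\mathcal L(\theta)\}$ if no coordinate is undecided.*

*(b) If exactly one ReLU coordinate is zero, $\mathcal D_0(\theta)$ is the Clarke subdifferential.*

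*(c) $\mathcal D_0=\{\nabla\mathcal L\}$ almost everywhere. Any limit of $(\delta,\varepsilon)$-stationary points with $\delta,\varepsilon\to0$ satisfies $0\in\mathcal D_0(\theta)$.*

**Theorem 1.** *Let the GNN be smooth and let Assumption 1 hold. Take $\varepsilon\le1$, $\alpha=1$, $\eta=c/(\varepsilon^{-2}+\tau)$, and $\chi\beta\le c\varepsilon$. Then $\mathbb E\|\nabla\mathcal L(\theta_R)\|^2\le\varepsilon^2$ for all $N\ge C(\varepsilon^{-4}+\tau\varepsilon^{-2})$.*

**Theorem 2.** *Let $\alpha=1$. There are smooth instances, with absolute constants in Assumption 1, that have the following properties.*

*(a) For each $\varepsilon\le1/4$ there is an instance on which $\mathbb E\|\nabla\mathcal L(\theta_R)\|\le\varepsilon$ forces $N\ge c\varepsilon^{-4}$, for every constant $\eta>0$ and every $\beta$.*

*(b) If all $\beta_i=\beta$, there is an instance with $\|\nabla\mathcal L(\theta_k)\|=\beta$ for every $k$ and $\eta$.*

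Thus $N=\Theta(\varepsilon^{-4})$ and $\beta=O(\varepsilon)$ are sharp. The next theorem is our main result.

**Theorem 3.** *Let Assumption 1 hold, with ReLU allowed. Let $0<\delta\le\varepsilon\le1$ and $N\ge1/(\eta\varepsilon^2)$. Then*
$$\mathbb E\operatorname{dist}\big(0,\mathcal D_\delta(\theta_R)\big)\le C\varepsilon$$
*in each of the following cases.*

*(a) $\alpha=1$ and $\beta\le\eta\le\delta\varepsilon^42^{-\lceil\varepsilon^{-8}\rceil}/(1+\tau)$.*

*(b) $\alpha=\varepsilon^2/\kappa$, $\eta=\delta\varepsilon/\kappa$, and $\beta\le\delta\varepsilon^3$, where $\kappa=1+\tau/\varepsilon$.*

*(c) The histories are extrapolated, $\chi\ge\varepsilon^2$, $\alpha=\varepsilon^2/\kappa$, and $\eta=\delta\varepsilon/\kappa$, where $\kappa=1+\sqrt\chi B$.*

In (b) and (c), $N=\lceil\kappa\delta^{-1}\varepsilon^{-3}\rceil$ suffices. If $\chi<\varepsilon^2$, then (b) already attains the bound in (c). Case (c) does not use the bounds on embeddings. By Proposition 1a, scaling $\delta$ and $\varepsilon$ by a constant removes $C$.

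## 7 Conclusion

We have shown that LMC converges on ReLU GNNs although its gradient bias need not vanish, and we have determined its exponent on smooth GNNs. We have not shown that the dependence on $\chi B$ or the bounds in Theorem 3 are optimal. Whether LMC reaches Goldstein stationary points from a generic initialization also remains open.

## References

- Bai et al. Staleness-alleviated distributed GNN training via online dynamic-embedding prediction. arXiv:2308.13466, 2023.
- Bolte, Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
- Chen, Zhu, Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
- Chzhen, Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- Cong, Ramezani, Mahdavi. On the importance of sampling in training GCNs. arXiv:2103.02696, 2021.
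- Cutkosky, Mehta, Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- Drori, Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- Fey, Lenssen, Weichert, Leskovec. GNNAutoScale. ICML, 2021.
- Jiang, Yang, Wang, Zhang, Li. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723, 2026.
- Kong, Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652, 2022.
- Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
- Narayanan et al. IGLU: Efficient GCN training via lazy updates. ICLR, 2022.
- Shi, Liang, Wang. LMC: Fast training of GNNs via subgraph-wise sampling with provable convergence. ICLR, 2023; arXiv:2302.00924.
- Shi et al. Accurate and scalable graph neural networks via message invariance. ICLR, 2025.
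- Stich, Karimireddy. The error-feedback framework. *JMLR*, 2020.
- Wan et al. PipeGCN. ICLR, 2022.
- Wang et al. Provably convergent subgraph-wise sampling for fast GNN training. arXiv:2303.11081, 2023.
- Yu et al. SNI-GNN. arXiv:2608.06441, 2026.
- Zhang, Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

## A Detailed Proofs

**Notations.** Let $\mathcal F_k$ be generated by $b_0,\dots,b_{k-1}$. A sequence is *predictable* if its $k$-th term is $\mathcal F_k$-measurable. Extend sequences by $x_k=x_0$ for $k<0$, and put
$$Dx_k=x_k-x_{k-1},\qquad |x|_q=\Big(\frac1N\sum_{k=0}^{N-1}\mathbb E\|x_k\|^q\Big)^{1/q},\quad q\in\{1,2\}.$$

Let $\bar z(k),\bar V(k)$ be the histories at the start of iteration $k$. The *view* of cluster $b$ consists of the values that iteration $k$ would compute if $b_k=b$. Every view is predictable. Let $z_i^+$ and $V_i^+$ be the values of node $i$ in the view of its own cluster, and let $\bar g_k=\mathbb E[\tilde g_k\mid\mathcal F_k]$.

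Two facts follow by induction over layers. First, $z_i^l(\theta)$, $J_i^l(\theta)$, and $K_{ij}^l(\theta)$ are $C$-Lipschitz. Second, since $\sum_i\pi_i^{l+1}a_{ij}=\pi_j^l$, every exact, historical, or temporary $V_j^l$, and every element of $Q_j^l$, has norm at most $C\pi_j^l$.

### A.1 Proof of Proposition 1: the stationarity criterion

(a) Admissibility consists of linear constraints, which weaken as $\delta$ grows and which backpropagation satisfies. Two admissible arrays obey
$$\|V_j-V_j'\|\le\gamma\sum_ia_{ij}\|V_i-V_i'\|+C\pi_j\mathbf 1[z_j\text{ has an undecided coordinate}].$$
Sum over $j$ and induct downward.

(b) Locally $\mathcal L=\Phi(\theta,\mathrm{ReLU}(z(\theta)))$ with $\Phi$ and $z$ continuously differentiable. Both sets equal $\{\nabla_\theta\Phi+s\,\partial_2\Phi\,\nabla z:s\in[0,1]\}$.

(c) Along a line $\theta(t)$, for almost every $t$, each coordinate with $z=0$ has $\dot z=\dot h=0$. For $g\in\mathcal D_0(\theta(t))$, substitute $J_i\dot\theta=\dot z_i-\sum_ja_{ij}K_{ij}\dot h_j$ to get
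$$\langle g,\dot\theta\rangle=\dot{\mathcal L}+\sum_{l\le L,\,j}\big(\langle V_j^l,\dot z_j^l\rangle-\langle U_j^l(V),\dot h_j^l\rangle\big)=\dot{\mathcal L}.$$
The theorems of Fubini and Rademacher give the first claim.

For the second, a coordinate decided at the limit is eventually decided with the same gate. Hence the sets $S_j^l$ are eventually contained in those of the limit. By continuity of $K$ and downward induction, limits of points in the boxes lie in the limiting boxes. Admissible arrays are bounded, so a subsequence converges to an admissible array with output zero. ∎

### A.2 Approximation errors of historical values

**Lemma 1.** *Fix a cluster $b$ and let $1_k=\mathbf 1[b_k=b]$. Let $e,v$ be predictable with $v_0=0$, and let $y_{k+1}=1_ke_k+(1-1_k)y_k+v_{k+1}$. Then*
$$|y|_q\le|e|_q+2B|v|_q+(B/N)^{1/q}\|y_0\|.$$

*Proof.* By linearity it suffices to treat two cases. If $v=0$, then
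$$\mathbb E\|y_{k+1}\|^q=B^{-1}\mathbb E\|e_k\|^q+(1-B^{-1})\mathbb E\|y_k\|^q,$$
and summing gives $|y|_q^q\le|e|_q^q+(B/N)\|y_0\|^q$. If $e=0$ and $y_0=0$, then $|y|_q\le(1-1/B)^{1/q}|y|_q+|v|_q$, and $1-(1-1/B)^{1/q}\ge1/(2B)$. ∎

Let $x_k^b=\theta_k-\theta_t$, where $t<k$ is the last visit to $b$, or $t=0$ if there is none. Then $x_{k+1}^b=(1-1_k)x_k^b+D\theta_{k+1}$. Put
$$X_q=\max_b|x^b|_q,\qquad W_q=\beta+\max_{l,j}|\bar z_j^l-z_j^l(\theta)|_q .$$
Lemma 1 gives $X_q\le2B|D\theta|_q$.

**Lemma 2.** *In every view, $|\hat z_j^l-z_j^l(\theta)|_q\lesssim W_q$. Let $\Delta_i^l=\sum_ja_{ij}\|\hat z_j^{l-1}-z_j^{l-1}(\theta)\|$ in the view of $b(i)$. Then*
$$\sum_i\pi_i^l\big(|\Delta_i^l|_q+|z_i^{+,l}-z_i^l(\theta)|_q\big)\lesssim\chi W_q.\tag{4}$$
*Without extrapolation, we also have*
$$W_q\lesssim\beta+X_q+(B/N)^{1/q}.\tag{5}$$

*Proof.* An out-of-batch value is within $2G\beta$ of its history. An in-batch value has error at most $\gamma\Delta_i^l$, and $\Delta_i^1=0$. The first claim follows by induction. Separating cut and uncut pairs gives
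$$\sum_i\pi_i^l|\Delta_i^l|_q\le\gamma\sum_j\pi_j^{l-1}|\Delta_j^{l-1}|_q+C\chi W_q,$$
which proves (4).

For (5), let $y^l$ be the largest $|\cdot|_q$-error at layer $l$ over all views and histories. The error of a history is the error it had when written, plus a drift of at most $C\|x_k^b\|$. Lemma 1 with $v=0$ bounds the first part. Hence $y^l\le\gamma y^{l-1}+C(\beta+X_q+(B/N)^{1/q})$, with $y^0=0$. ∎

Call a pair $(i,j)$ in layer $l$ *stale* if $b(i)\ne b(j)$ and $2\le l<L$. Put $V_{ij}^l=\bar V_i^l$ for stale pairs and $V_{ij}^l=V_i^{+,l}$ otherwise.

**Lemma 3.** *Let $\vartheta$ be a predictable parameter sequence, and put $U_j^l=\sum_ia_{ij}K_{ij}(\vartheta_k)^\top V_{ij}^{l+1}$. At iteration $k$,*
$$V_j^{+,l}=\sigma'(z_j^{+,l})\odot U_j^l+r_j^l,\qquad \bar g_k=\sum_{l,i}J_i^l(\vartheta_k)^\top V_i^{+,l}+r^0,\tag{6}$$
*where $|r^0|_q+\sum_{l,j}|r_j^l|_q\lesssim|\theta-\vartheta|_q+\chi W_q$.*

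*Proof.* Moving the Jacobians from $\theta_k$ to $\vartheta_k$ costs $C\|\theta_k-\vartheta_k\|$ in total, so assume $\vartheta=\theta$. An uncut pair contributes at most $Ca_{ij}\pi_i(\Delta_i+\|z_j^+-z_j(\theta_k)\|)$ to $r_j$. Node $i$ contributes at most $C\pi_i\Delta_i$ to $r^0$. Equation (4) bounds both sums.

For a cut pair, the Jacobian error is $O(W_q)$. The value $\hat V_i$ seen by $j$ differs from $V_{ij}$ by $O(\beta\pi_i)$ if the pair is stale. In layer $L$ it differs by $O(\pi_iW_q)$, as both values are $\pi_i$ times a loss gradient. Finally, the weights $\pi_ia_{ij}$ of the cut pairs sum to $\chi$. ∎

### A.3 Proof of Theorem 1: smooth GNNs

In a smooth GNN, the exact $V_j^l(\theta)$ is $C\pi_j^l$-Lipschitz and $\nabla\mathcal L$ is $C$-Lipschitz. Let $Z=\beta+X_2+\sqrt{B/N}$ and $E_j^l=|V_j^{+,l}-V_j^l(\theta)|_2$. The argument for (5) gives $|\bar V_i^l-V_i^l(\theta)|_2\le E_i^l+C\pi_i^lZ$. By Lemma 3,
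$$\sum_jE_j^l\le\gamma\sum_iE_i^{l+1}+C\chi Z.$$
Since $E^{L+1}=0$, we obtain $|\bar g-\nabla\mathcal L(\theta)|_2\lesssim\chi Z$.

Next, $x_{k+1}^b=(1-1_k)x_k^b-\eta\tilde g_k$, and $\|\mathbb E[(1-1_k)\tilde g_k\mid\mathcal F_k]\|\le\|\bar g_k\|+G/B$. Squaring and summing gives
$$X_2^2/B\le2\eta X_2(|\bar g|_2+G/B)+\eta^2G^2,$$
so $X_2\lesssim\eta B|\bar g|_2+\eta\sqrt B$.

Sum the descent inequality
$$\mathbb E\mathcal L(\theta_{k+1})\le\mathbb E\mathcal L(\theta_k)-\eta\mathbb E\langle\nabla\mathcal L(\theta_k),\bar g_k\rangle+C\eta^2$$
and use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$. This yields
$$|\nabla\mathcal L(\theta)|_2^2+|\bar g|_2^2\le C\Big(\frac1{\eta N}+\eta+\chi^2\beta^2+\eta^2\tau^2|\bar g|_2^2+\eta^2\chi\tau+\frac{\chi\tau}N\Big).$$
As $\eta\tau\le c$, the term in $|\bar g|_2^2$ is absorbed on the left. What remains is $O(1/(\eta N)+\eta+\chi^2\beta^2)$, which is at most $\varepsilon^2$ for the stated parameters. ∎

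### A.4 Proof of Theorem 2: lower bounds

Let $\varphi(0)=0$ and $\varphi'(v)=\max\{-1,\min\{1,v\}\}$.

(a) Take two isolated labeled nodes in separate clusters, with zero embeddings, $\theta=(v,w)$, and $\theta_0=0$. Their losses are $\varphi(v)+\psi(w)\pm v$. Here $\psi'=-4\varepsilon$ up to $w=1/\varepsilon$, after which $\psi'$ rises with slope one to zero and stays there.

Suppose $\mathbb E\|\nabla\mathcal L(\theta_R)\|\le\varepsilon$. The gradient norm is at least $4\varepsilon$ for all $k\le1/(4\eta\varepsilon^2)$, so $N\ge\max\{4,1/(\eta\varepsilon^2)\}$. The two possible values of $v_{k+1}$ differ by $2\eta$. If $\eta\ge1$, this gives $\mathbb E|\varphi'(v_k)|\ge1/2$ for all $k\ge1$, a contradiction.

Hence $\eta<1$, and $T=\lceil1/\eta\rceil\le N/2$. Let $S$ be the sum of the $T$ independent signs drawn from iteration $k$ onward. Since $|\varphi'|$ is subadditive,
$$\min\{1,\eta|S|\}\le|\varphi'(v_k)|+|\varphi'(v_{k+T})|+\eta\sum_{t=k}^{k+T-1}|\varphi'(v_t)|.$$
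By the Paley–Zygmund inequality, $|S|\ge\sqrt T/2$ with probability at least $3/16$. Taking expectations and summing over $k<N-T$ gives $3\sqrt\eta/64\le4\varepsilon$. Thus $N\ge1/(\eta\varepsilon^2)\ge c\varepsilon^{-4}$.

(b) Take the path $1-2-3$ with singleton clusters, features $(0,0,1)$, and two parameter-free layers that sum over neighbors. Only node 1 is labeled, with loss $\varphi(\theta-z_1^2)$. Then $\mathcal L=\varphi(\theta-1)$.

Start from exact embeddings and $\theta_0=1-\beta$. The history $\bar z_2^1$ always equals 1, while batch $\{1\}$ computes $\tilde z_2^1=0$. That batch therefore sees $\hat z_1^2=1-\beta$ and returns a zero gradient. The other batches also return zero, so $\theta$ never moves. ∎

### A.5 A chain rule for stale messages

The first inequality below is a discrete form of Kato's inequality. The second bounds the work done by wrong gates.

**Lemma 4.** *Let $z_k,e_k$ be real sequences, $h_k=\mathrm{ReLU}(z_k)$, and $H=\sum_{k<N}|D^2z_k|$. For every $\lambda\in(0,1]$,*
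$$\sum_{k<N}|D^2h_k|\le3H,\qquad \sum_{k<N}\big|\mathrm{ReLU}'(z_k+e_k)Dz_k-Dh_k\big|\le\lambda\sum_{k<N}|e_k|+\frac{3H}\lambda .$$

*Proof.* Convexity at $z_{k-1}$ gives $D^2h_k\ge\mathrm{ReLU}'(z_{k-1})D^2z_k\ge-|D^2z_k|$. Hence $|D^2h_k|\le D^2h_k+2|D^2z_k|$. Sum this and use $|Dh_{N-1}|\le|Dz_{N-1}|\le H$.

In the second sum, the $k$-th term is at most $|Dz_k|$, and it vanishes if $|z_k|>\max\{|e_k|,|Dz_k|\}$. It is therefore at most
$$\lambda|e_k|+|Dz_k|\,\mathbf 1[\lambda|z_k|\le|Dz_k|].$$
Consider a maximal run of indices on which $Dz_k$ has a constant strict sign, and let $v$ be the largest $|Dz_k|$ in it. As $z$ is monotone there, the steps with $|z_k|\le v/\lambda$ have total length at most $2v/\lambda+v\le3v/\lambda$. Just before the run, $Dz$ is zero or has the opposite sign. So $v$ is at most the sum of $|D^2z_k|$ over the run. Summing over runs finishes the proof. ∎

A *test path* is a predictable sequence $\vartheta$ with $\vartheta_0=\theta_0$ and $\|D\vartheta_k\|\le\eta G$. For such a path, put
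$$\Gamma=|D^2\vartheta|_1+\eta^2,\qquad\omega=|\theta-\vartheta|_1+\chi W_1 .$$

**Lemma 5.** *Every test path satisfies $|D^2z_j^l(\vartheta)|_1\lesssim\Gamma$. For every $\lambda\in[\eta,1]$,*
$$-\frac1N\sum_{k<N}\mathbb E\langle\tilde g_k,D\vartheta_k\rangle\lesssim\frac1N+\Big(\tau+\frac1\lambda\Big)\Gamma+\lambda\omega .$$

*Proof.* Evaluate $z,h,J,K$ at $\vartheta_k$. Taylor's formula gives
$$Dz_i^l=J_iD\vartheta+\sum_ja_{ij}K_{ij}Dh_j^{l-1}+O(\eta^2).\tag{7}$$
Differencing (7) gives $|D^2z_i^l|_1\lesssim\Gamma+\max_j|D^2h_j^{l-1}|_1$. Lemma 4 gives $|D^2h_i^l|_1\lesssim|D^2z_i^l|_1$. By induction, both are $O(\Gamma)$.

Since $D\vartheta$ is predictable, we may replace $\tilde g$ by $\bar g$. Combining (6) and (7) gives
$$\begin{aligned}\langle\bar g,D\vartheta\rangle={}&D\mathcal L(\vartheta)+\sum_{l\le L,\,j}\big\langle U_j^l,\ \sigma'(z_j^{+,l})\odot Dz_j^l-Dh_j^l\big\rangle\\&-\sum_{\text{stale}}a_{ij}\big\langle V_i^+-\bar V_i,\ K_{ij}Dh_j\big\rangle+\mathrm{err},\end{aligned}$$
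where $|\mathrm{err}|_1\lesssim\eta\omega+\eta^2$. The first term telescopes to at least $-G$.

For the gate terms, apply Lemma 4 to each ReLU coordinate with $e=z_j^+-z_j(\vartheta)$. Identity coordinates contribute zero. By $\|U_j^l\|\lesssim\pi_j^l$ and (4), the mean absolute value of their sum is $O(\lambda\omega+\Gamma/\lambda)$.

For a stale pair, $y_k=K_{ij}Dh_j$ is predictable, $y_0=0$, and $|Dy|_1\lesssim\Gamma$. Uniform sampling gives
$$V_i^+(k)-\bar V_i(k)=B\,\mathbb E[\bar V_i(k+1)-\bar V_i(k)\mid\mathcal F_k].\tag{8}$$
Summation by parts yields
$$\sum_{k<N}\mathbb E\langle V_i^+-\bar V_i,y_k\rangle=B\,\mathbb E\Big[\langle\bar V_i(N),y_{N-1}\rangle-\sum_{k<N}\langle\bar V_i(k),Dy_k\rangle\Big].$$
As $\|y_{N-1}\|\le\sum_k\|Dy_k\|$, this is $O(NB\pi_i\Gamma)$. The stale pairs thus contribute $O(\tau\Gamma)$ on average. ∎

### A.6 From averaged messages to stationary points

**Lemma 6.** *Suppose $\tilde g_k=p_k+Y_{k+1}-Y_k$, where $p,Y$ are predictable, $p_0=Y_0=0$, and $\|p_k\|\le G$. Take the test path $\vartheta_k=\theta_0-\eta\sum_{t\le k}p_t$. Let $\delta\in(0,1]$, $\mu=|p|_2$, and $\rho=1/N+\eta\mu/\delta$. Then*
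$$\mathbb E\operatorname{dist}(0,\mathcal D_\delta(\theta_R))\lesssim\mu+\delta+\frac\omega\delta+\tau\rho+\sqrt{(1+\tau)\rho}+\frac{\eta\mu|Y|_2}\delta+\frac{\mathbb E\|Y_N\|}N .$$

*Proof.* **Blocks.** Let $C_0\ge1$ be a Lipschitz constant of all $z_j^l(\cdot)$, and let $\delta'=\delta/(4C_0)$. Draw $\xi$ uniformly from $[0,1]$, independently of the run, and add it to the filtration. Partition $\{0,\dots,N-1\}$ into blocks $I$ on which $\lfloor\xi+\sum_{t\le k}\|D\vartheta_t\|/\delta'\rfloor$ is constant.

On each block, $\vartheta$ has diameter at most $\delta'$. Whether $k$ starts a block is predictable. Given the run, an index $k\ge1$ starts a block with probability at most $\eta\|p_k\|/\delta'$. The number $M$ of blocks therefore satisfies $\mathbb EM\lesssim N\rho$.

For martingale differences $y_t$, predictability of the block starts gives $\mathbb E\sum_I\|\sum_{t\in I}y_t\|^2=N|y|_2^2$. By Cauchy–Schwarz,
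$$\frac1N\mathbb E\sum_I\Big\|\sum_{t\in I}y_t\Big\|\lesssim\sqrt\rho\,|y|_2.\tag{9}$$

Apply (9) to $\tilde g-\bar g$ and telescope $Y$ within each block. The expected sum of $\|Y_k\|$ over block starts is at most $N\eta\mu|Y|_2/\delta'$. Hence
$$\frac1N\mathbb E\sum_I\Big\|\sum_{t\in I}\bar g_t\Big\|\lesssim\sqrt\rho+\mu+\frac{\eta\mu|Y|_2}\delta+\frac{\mathbb E\|Y_N\|}N.\tag{10}$$

By (8), $V_i^+(t)-\bar V_i(t)$ equals $B(\bar V_i(t+1)-\bar V_i(t))$ plus a martingale difference with second moment $O(B\pi_i^2)$. Telescoping and (9) give
$$\frac1N\mathbb E\sum_I\sum_{\text{stale}}a_{ij}\Big\|\sum_{t\in I}(V_i^+-\bar V_i)\Big\|\lesssim\chi\big(B\rho+\sqrt{B\rho}\big)\lesssim\tau\rho+\sqrt{\tau\rho}.\tag{11}$$

**Gates.** Call $k$ *good* if $\|\theta_k-\vartheta_k\|\le\delta'$. The distance to be bounded is always $O(1)$, so by Markov's inequality the other indices contribute $O(\omega/\delta)$. Define
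$$\zeta_j^l(t)=\|r_j^l(t)\|+\pi_j^l\big(\delta+\|z_j^{+,l}(t)-z_j^l(\vartheta_t)\|/\delta\big).$$
Lemmas 2 and 3 give $\sum_{l,j}|\zeta_j^l|_1\lesssim\delta+\omega/\delta$.

Fix a good $k\in I$, and take the sets $S_j^l,Q_j^l$ at $\theta_k$. For $t\in I$ we have $\|\vartheta_t-\theta_k\|\le2\delta'$, so $\|z_j(\vartheta_t)-z_j(\theta_k)\|\le\delta/2$. Thus $\sigma'(z_j^+(t))\in S_j$ unless $\|z_j^+(t)-z_j(\vartheta_t)\|>\delta/2$. In that case, replacing the gate costs $O(\pi_j)=O(\zeta_j(t))$. By (6), for some $s\in S_j^l$,
$$V_j^{+,l}(t)=s\odot\sum_ia_{ij}K_{ij}(\theta_k)^\top V_{ij}^{l+1}(t)+O(\zeta_j^l(t)).\tag{12}$$

**Boxes.** Define predictable numbers, which do not depend on $k$, by
$$e^{L+1}=0,\qquad e_j^l(t)=\zeta_j^l(t)+\sum_ia_{ij}e_{ij}^{l+1}(t).$$
For a pair that is not stale, $e_{ij}(t)=e_i(t)$. For a stale pair, $e_{ij}(t)=e_i(t')$ if the last visit $t'<t$ to $b(i)$ lies in the block of $t$, and $e_{ij}(t)=\pi_i$ otherwise. Downward induction on (12) gives $\operatorname{dist}(V_j^{+,l}(t),Q_j^l)\lesssim e_j^l(t)$ for $t\in I$.

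From the start of a block, the wait for a visit to $b(i)$ has conditional mean $B$. Together with Lemma 1, this gives $|e_{ij}|_1\le|e_i|_1+\pi_iB\,\mathbb EM/N$ for stale pairs. Therefore
$$\sum_{l,j}|e_j^l|_1\lesssim\delta+\omega/\delta+\tau\rho.\tag{13}$$

**An admissible array.** Let $V^I=\operatorname{avg}_IV^+$. Construct $V^*$ from the top layer down. On decided coordinates use (2) at $\theta_k$. On undecided ones, project $V^I$ onto the corresponding interval of $Q_j^l$. Then $V^*$ is admissible.

On decided coordinates, the gate in (12) does not depend on $t$, so we may average (12) over $I$. On undecided ones, we use convexity of the distance to an interval. Together these give
$$\|V_j^*-V_j^I\|\lesssim\sum_ia_{ij}\|V_i^*-V_i^I\|+\operatorname{avg}_Ie_j+\sum_{i:\,(i,j)\text{ stale}}a_{ij}\big\|\operatorname{avg}_I(V_i^+-\bar V_i)\big\|.$$
Sum over $j$, induct over layers, and use the second identity in (6):
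$$\operatorname{dist}(0,\mathcal D_\delta(\theta_k))\lesssim\|\operatorname{avg}_I\bar g\|+\delta+\operatorname{avg}_I\Big(\|r^0\|+\sum_{l,j}e_j^l\Big)+\sum_{\text{stale}}a_{ij}\big\|\operatorname{avg}_I(V_i^+-\bar V_i)\big\|.$$
The right side is the same for all good $k\in I$. Sum over $k$ and apply (10), (11), (13), and Lemma 3. ∎

### A.7 Proof of Theorem 3: convergence guarantees for ReLU GNNs

**Part (a).** We pigeonhole over time scales, as in quantitative differentiation. Let $T=\lceil\varepsilon^{-8}\rceil$, $\lambda_r=2^{-r}/(1+\tau)$, and $p^{(0)}=\tilde g$. For $1\le r\le T$, define
$$p_0^{(r)}=0,\qquad p_{k+1}^{(r)}=(1-\lambda_r)p_k^{(r)}+\lambda_rp_k^{(r-1)}.$$
These sequences are predictable and bounded by $G$. Expanding $\|p_{k+1}^{(r)}\|^2$ and summing over $k$ gives
$$(1-\lambda_r)\,|p^{(r-1)}-p^{(r)}|_2^2\le|p^{(r-1)}|_2^2-|p^{(r)}|_2^2 .$$
The right sides sum to at most $G^2$. Hence some $r$ has $|p^{(r-1)}-p^{(r)}|_2\lesssim\varepsilon^4$.

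Take $p=p^{(r)}$ and $Y=\sum_{t=1}^rp^{(t)}/\lambda_t$ in Lemma 6. Then
$$\|Y_k\|\le2G/\lambda_r,\qquad |Dp|_1\lesssim\lambda_r\varepsilon^4,\qquad\theta_k-\vartheta_k=\eta(p_k-Y_k).$$
With (5), these give $\Gamma\lesssim\eta\lambda_r\varepsilon^4$ and $\omega\lesssim\eta/\lambda_r$. Lemma 5 with $\lambda=\lambda_r\varepsilon^2$ shows that $\frac1N\sum_k\mathbb E\langle\tilde g_k,p_k\rangle\lesssim\varepsilon^2$. Moreover,
$$\sum_{k<N}\langle\tilde g_k-p_k,p_k\rangle=\langle Y_N,p_{N-1}\rangle-\sum_{k<N}\langle Y_k,Dp_k\rangle$$
has expectation $O(1/\lambda_r+N\varepsilon^4)=O(N\varepsilon^4)$. Thus $\mu\lesssim\varepsilon$. Since $\eta/\delta\le\varepsilon^4\lambda_r$, we have $(1+\tau)\rho\lesssim\varepsilon^4$, and every term in Lemma 6 is $O(\varepsilon)$.

**Parts (b) and (c).** Take $p=m$ and $Y=m/\alpha$. Then $\vartheta=\theta$, and $\eta\le\alpha$ gives $\Gamma\lesssim\eta\alpha$. In both cases $\tau\lesssim\kappa$. We claim that
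$$\omega=\chi W_1\lesssim\kappa\eta\varepsilon(\mu+\varepsilon).\tag{14}$$

In case (b), (5) gives $\omega\lesssim\beta+\tau\eta\mu+\tau/N$. The claim follows from $\beta\le\kappa\eta\varepsilon^2$, $\tau\le\kappa\varepsilon$, and $1/N\le\eta\varepsilon^2$.

In case (c), $\chi\ge\varepsilon^2$ implies $\eta\le1/B$. Let $y^l$ and $v^l$ be the largest $|\cdot|_1$-errors of the embeddings and velocities in layer $l$, over all views and histories. They are measured against $z^l(\theta)$ and $Dz^l(\theta)$, and $y^0=v^0=0$.

Compare (3) with (7). The Jacobian errors cost $O(\eta y^{l-1})$ and the input velocities cost $O(v^{l-1})$. By Lemma 4 with $\lambda=1/B$, the gates cost $O(y^{l-1}/B+B\Gamma)$.

The error of a stored velocity obeys the recursion of Lemma 1 with increments $-D^2z$. The error of a stored embedding obeys it with increments $\bar u-Dz$. Both start at zero. Therefore
$$v^l\lesssim v^{l-1}+y^{l-1}/B+B\Gamma,\qquad y^l\lesssim y^{l-1}+Bv^l .$$
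By induction, $W_1\lesssim B^2\Gamma$. Hence $\omega\lesssim\kappa^2\eta\alpha=\kappa\eta\varepsilon^2$, which proves (14).

Now sum the inequality
$$\|m_{k+1}\|^2\le\|m_k\|^2+2\alpha\langle m_k,\tilde g_k-m_k\rangle+4\alpha^2G^2$$
to obtain $\mu^2\le\frac1N\sum_k\mathbb E\langle\tilde g_k,m_k\rangle+2\alpha G^2$. Since $D\theta_k=-\eta m_k$, Lemma 5 with $\lambda=1/\kappa$ gives
$$\mu^2\lesssim\frac1{\eta N}+\kappa\alpha+\frac\omega{\kappa\eta}\lesssim\varepsilon^2+\varepsilon\mu .$$
Hence $\mu\lesssim\varepsilon$ and $\rho\lesssim\alpha$. The remaining terms of Lemma 6 satisfy
$$(1+\tau)\rho\lesssim\varepsilon^2,\qquad\frac\omega\delta\lesssim\varepsilon^3,\qquad\frac{\eta\mu|Y|_2}\delta=\frac{\mu^2}\varepsilon\lesssim\varepsilon,\qquad\frac{\|Y_N\|}N\le G\delta\varepsilon .$$
Lemma 6 now gives $\mathbb E\operatorname{dist}(0,\mathcal D_\delta(\theta_R))\lesssim\varepsilon$. ∎
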